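# A short derivation of reference priors for binary graphical models in a mixed parameterisation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consonni & Leucari (2005) obtained the Jeffreys and reference priors for a mixed parameterisation of a decomposable graphical model with binary variables and positive cell probabilities. We prove their theorem, including its explicit formulae, in two elementary steps: we sum out the variables that belong to a single clique, and we evaluate a Gram determinant by a triangular factorisation. Neither step uses decomposability, so the theorem holds for every finite undirected graph. We also show that both priors are proper.

*Some key words:* Fisher information matrix; Gram determinant; Jeffreys prior; Mixed parameterisation; Reference prior.

## 1 Introduction

A reference prior is easy to write down when the Fisher information matrix is block-diagonal and the determinant of each block factorises over the groups of parameters (Datta & Ghosh, 1995). The work lies in showing that a given parameterisation has this structure.

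Consonni & Leucari (2005), henceforth CL, did so for decomposable binary graphical models. They use mean parameters for the variables shared between cliques, and canonical parameters for the remaining interactions. Their main result, Proposition 13, gives the corresponding Jeffreys and reference priors. Its proof draws on the theories of collapsibility, of cuts, and of exponential families with simple quadratic variance function. Consonni & Massam (2007) later derived reference priors for related parameterisations more directly. They factorise the likelihood into multinomials along a perfect ordering of the cliques, and then carry the prior through several changes of variable.

Here we compute the information in the mixed parameterisation itself. The score of each canonical parameter is a regression residual. The determinant of its block is therefore a ratio of two Gram determinants, each of which is a product of cell probabilities. No ordering of the cliques is needed, and no Jacobian has to be evaluated.

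Like CL, we consider binary variables with positive cell probabilities. The graph, however, is arbitrary. The main result is Proposition 3, and its proof rests on Propositions 1 and 2, for which linear algebra and calculus suffice. Two complements, not needed for that proof, are given in § 3.4. The argument is compared with the earlier ones in § 4.

## 2 Parameterisations for binary graphical models

### 2.1 Graphical models

Let $\mathcal G$ be an undirected graph on a finite set $V$. A set of vertices is complete if its elements are pairwise adjacent. The maximal complete sets $C_1,\dots,C_k$, listed in any order, are the cliques. The model $\mathcal M(\mathcal G)$ consists of the strictly positive distributions of $X\in\{0,1\}^V$ under which any two non-adjacent variables are independent given all the others.

For $C\subseteq V$, we call $x_C\in\{0,1\}^C$ a cell of $C$ and write $f(x_C)$ for its marginal probability. The empty set has one cell, of probability one. Empty blocks of parameters are omitted, and empty products and determinants equal one.

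### 2.2 Exponential family representation

The facts in this subsection are standard, and we include their short proofs.

For $D\subseteq V$, put $y(D)=\prod_{v\in D}x_v$ and $Y(D)=\prod_{v\in D}X_v$. Let $Z_C$ be the square matrix of values of $y(D)$, with rows indexed by the cells of $C$ and columns by the sets $D\subseteq C$. Identify a cell with the set $F$ on which it equals one. The $(F,D)$ entry is then one if $D\subseteq F$ and zero otherwise. With subsets listed by increasing size, $Z_C$ is triangular with unit diagonal. Hence

$$
\det Z_C=1,\quad\text{and }\{y(D):D\subseteq C\}\text{ is a basis for the functions of }x_C. \tag{1}
$$

In particular, a positive distribution has a unique expansion $\log f(x)=\sum_{D\subseteq V}\theta(D)y(D)$. The log odds ratio of $X_u$ and $X_v$ given the other variables is $\sum_{D\supseteq\{u,v\}}\theta(D)\,y(D\setminus\{u,v\})$. By (1), it vanishes identically if and only if $\theta(D)=0$ for all $D\supseteq\{u,v\}$. Thus, if $\mathcal D$ is the collection of non-empty complete sets, $\mathcal M(\mathcal G)$ is the family

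$$
f(x\mid\theta)=\exp\Big\{\sum_{D\in\mathcal D}\theta(D)y(D)-M(\theta)\Big\},\qquad \theta\in\mathbb R^{\mathcal D}, \tag{2}
$$

where $M(\theta)$ is the log normalising constant.

More generally, let $y$ be a vector of $d$ distinct monomials $y(D)$ with $D\ne\emptyset$, and consider the probability functions proportional to

$$
\exp(\eta^{\mathrm T}y),\qquad \eta\in\mathbb R^d. \tag{3}
$$

The log normalising constant has gradient $\mu=E(Y)$ and Hessian $\Sigma=\operatorname{var}(Y)$, which is positive definite by (1). By strict convexity and the inverse function theorem, $\eta\mapsto\mu$ is a diffeomorphism onto an open set $\Omega$. The Fisher information is $\Sigma$ for $\eta$, and hence $\Sigma^{-1}\Sigma\,\Sigma^{-1}=\Sigma^{-1}$ for $\mu$.

### 2.3 Mixed parameterisation

Fix a set $A\subseteq V$ containing every vertex that lies in more than one clique, and put

$$
B_i=C_i\cap A,\qquad R_i=C_i\setminus A\qquad(i=1,\dots,k).
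$$

The sets $R_i$ are disjoint, with union $V\setminus A$. A complete set that meets $R_i$ is contained in some clique, and this can only be $C_i$. Therefore $\mathcal D$ is the disjoint union of

$$
\mathcal D_0=\{D\in\mathcal D:D\subseteq A\},\qquad \mathcal D_i=\{D\subseteq C_i:D\not\subseteq B_i\}\quad(i=1,\dots,k).
$$

Let $Y_i$ and $\theta_i$ collect the $Y(D)$ and $\theta(D)$ with $D\in\mathcal D_i$. The mixed parameter is

$$
\zeta=(\mu,\psi),\qquad \mu=E(Y_0),\qquad \psi=(\theta_1,\dots,\theta_k).
$$

The parameterisation of CL corresponds to the smallest permitted $A$. In their notation, $B_i=C_i^1$, $\mathcal D_0=\mathcal C^1$, $\mathcal D_i=\mathcal C_i^2$ and $\zeta=(\mu_{\mathcal C^1},\theta_{\mathcal C^2})$. Allowing a larger $A$ lets us treat their clique marginal models at the same time, as the case $k=1$.

For $i=1,\dots,k$, define

$$
L_i(x_{B_i};\theta_i)=\log\sum_{x_{R_i}}\exp(\theta_i^{\mathrm T}y_i),\qquad
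q_i(x_{R_i}\mid x_{B_i};\theta_i)=\exp(\theta_i^{\mathrm T}y_i-L_i). \tag{4}
$$

**Proposition 1.** *Under $\mathcal M(\mathcal G)$, the distribution of $X_A$ belongs to the family (3) with statistic $Y_0$. If $\Omega$ is the mean space of that family, then $\theta\mapsto\zeta$ is a diffeomorphism onto $\Omega\times\mathbb R^{\mathcal D\setminus\mathcal D_0}$, and*

$$
f(x\mid\zeta)=f(x_A\mid\mu)\prod_{i=1}^k q_i(x_{R_i}\mid x_{B_i};\theta_i). \tag{5}
$$

*In particular, $q_i$ is the conditional distribution of $X_{R_i}$ given $X_{B_i}$.*

*Proof.* By (2) and (4),

$$
f(x\mid\theta)=\exp\Big\{\theta_0^{\mathrm T}y_0+\sum_{i=1}^kL_i-M(\theta)\Big\}\prod_{i=1}^kq_i .
$$

The first factor involves only $x_A$, and each $q_i$ sums to one over $x_{R_i}$. Hence the first factor is $f(x_A)$, and $q_i$ is the conditional distribution of $X_{R_i}$ given $X_A$, which depends on $X_{B_i}$ alone.

By (1), $L_i$ is a linear combination of the $y(D)$ with $D\subseteq B_i$, and the coefficients are smooth in $\theta_i$. Every non-empty such $D$ lies in $\mathcal D_0$. Thus $f(x_A)\propto\exp(\eta^{\mathrm T}y_0)$, where $\eta=\theta_0+g(\psi)$ for a smooth function $g$. The map $(\theta_0,\psi)\mapsto(\eta,\psi)$ is a diffeomorphism of $\mathbb R^{\mathcal D}$, and $\eta\mapsto\mu$ is a diffeomorphism onto $\Omega$. $\square$

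From now on $\Sigma(\mu)=\operatorname{var}(Y_0)$. This is the matrix $V_{\mathcal C^1}(\mu_{\mathcal C^1})$ of CL.

*Example.* Take the graph that CL use for the coronary heart disease data, with its vertices $a,\dots,f$ renamed $1,\dots,6$. The cliques are $\{2,3\}$, $\{2,5\}$, $\{1,5\}$, $\{4,5\}$ and $\{6\}$, and the smallest $A$ is $\{2,5\}$. Then (5) consists of an unrestricted table for $(X_2,X_5)$, logistic regressions of $X_3$ on $X_2$, of $X_1$ on $X_5$ and of $X_4$ on $X_5$, and a Bernoulli distribution for $X_6$.

## 3 Reference priors for binary graphical models

### 3.1 Reference priors

The Jeffreys prior is proportional to the square root of the determinant of the information matrix. As in CL, the reference prior is the one given by the regular case of the algorithm of Berger & Bernardo (1992), with the usual choice of product compact sets. We recall the form that we need.

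Let $(\phi_1,\phi_2)\in\Phi_1\times\Phi_2$ be two ordered groups of parameters. Suppose that the information matrix is block-diagonal, with block determinants $h_1$ and $h_2$. On a product $Q_1\times Q_2$ of compact sets, the algorithm forms the probability densities

$$
\pi(\phi_2\mid\phi_1)\propto h_2^{1/2},\qquad
\pi(\phi_1)\propto\exp\Big\{\frac12\int_{Q_2}\pi(\phi_2\mid\phi_1)\log h_1\,d\phi_2\Big\}.
$$

The reference prior is the limit of their product, rescaled to equal one at a fixed point, as $Q_1\times Q_2$ increases to $\Phi_1\times\Phi_2$.

Suppose further that $h_1=u_1(\phi_1)w_1(\phi_2)$ and $h_2=u_2(\phi_2)w_2(\phi_1)$, with positive continuous factors. Then $w_2$ cancels on normalisation, so $\pi(\phi_2\mid\phi_1)$ is free of $\phi_1$. The integral is then $\log u_1(\phi_1)$ plus a constant. On every $Q_1\times Q_2$, and therefore in the limit, we obtain

$$
\pi^R(\phi_1,\phi_2)\propto\{u_1(\phi_1)u_2(\phi_2)\}^{1/2}. \tag{6}
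$$

By symmetry, the opposite order gives the same prior. This is the rule of Datta & Ghosh (1995), which CL use as their equation (17).

### 3.2 A determinant for a marginal table

For $C\subseteq V$, let

$$
\Delta(C)=\prod_{x_C}f(x_C)
$$

be the product of the cell probabilities in the marginal table of $C$.

**Proposition 2.** *Let $X$ have any positive distribution on $\{0,1\}^V$, and let $B\subseteq C\subseteq V$. The vector $U$ of residuals*

$$
U(D)=Y(D)-E\{Y(D)\mid X_B\}\qquad(D\subseteq C,\ D\not\subseteq B)
$$

*satisfies $\det\operatorname{var}(U)=\Delta(C)/\Delta(B)$.*

*Proof.* The Gram matrix $\Gamma_C=[E\{Y(D)Y(D')\}]_{D,D'\subseteq C}$ equals $Z_C^{\mathrm T}\operatorname{diag}\{f(x_C)\}Z_C$. By (1), $\det\Gamma_C=\Delta(C)$, and likewise $\det\Gamma_B=\Delta(B)$.

Replace $Y(D)$ by $U(D)$ for each $D\not\subseteq B$. By (1), this subtracts linear combinations of the $Y(F)$ with $F\subseteq B$, so the Gram determinant is unchanged. The residuals have mean zero and are orthogonal to every function of $X_B$. The new Gram matrix is therefore $\operatorname{diag}\{\Gamma_B,\operatorname{var}(U)\}$, and $\Delta(C)=\Delta(B)\det\operatorname{var}(U)$. $\square$

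### 3.3 Joint model

We can now prove the main result. Define

$$
a_i(\theta_i)=\prod_{x_{C_i}}q_i(x_{R_i}\mid x_{B_i};\theta_i),\qquad
b_i(\mu)=\Delta(B_i)^{2^{|R_i|}-1}. \tag{7}
$$

The function $b_i$ involves only the components $\mu(D)=E\{Y(D)\}$ with $D\subseteq B_i$. Indeed, expanding the cell indicator $\prod_{v\in F}X_v\prod_{v\in B_i\setminus F}(1-X_v)$ and taking expectations gives

$$
\Delta(B_i)=\prod_{F\subseteq B_i}\ \sum_{D:\,F\subseteq D\subseteq B_i}(-1)^{|D\setminus F|}\mu(D),\qquad \mu(\emptyset)=1. \tag{8}
$$

**Proposition 3.** *Let $\mathcal M(\mathcal G)$ be the positive binary graphical model on any finite undirected graph, and let $A$ contain every vertex that lies in more than one clique. The Fisher information matrix for $\zeta=(\mu,\psi)$ is*

$$
H(\zeta)=\operatorname{diag}\{\Sigma(\mu)^{-1},H_1,\dots,H_k\},\qquad \det H_i=a_i(\theta_i)\,b_i(\mu). \tag{9}
$$

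*The Jeffreys prior, and the reference prior for the groups $\mu$ and $\psi$ in either order, are given on $\Omega\times\mathbb R^{\mathcal D\setminus\mathcal D_0}$ by*

$$
\pi^J(\zeta)\propto\Big[\{\det\Sigma(\mu)\}^{-1}\prod_{i=1}^ka_i(\theta_i)\,b_i(\mu)\Big]^{1/2}, \tag{10}
$$

$$
\pi^R(\zeta)\propto\Big[\{\det\Sigma(\mu)\}^{-1}\prod_{i=1}^ka_i(\theta_i)\Big]^{1/2}. \tag{11}
$$

*Proof.* By (5), the loglikelihood is a sum of terms, each involving just one of $\mu,\theta_1,\dots,\theta_k$. Hence $H$ is block-diagonal, and its first block is $\Sigma(\mu)^{-1}$ by § 2.2. By (4), the score for $\theta_i$ is

$$
Y_i-\partial L_i/\partial\theta_i=Y_i-E(Y_i\mid X_{B_i}),
$$

and $H_i$ is its variance. Proposition 2 gives

$$
\det H_i=\frac{\Delta(C_i)}{\Delta(B_i)}
=\frac{\prod_{x_{C_i}}\{f(x_{B_i})\,q_i(x_{R_i}\mid x_{B_i};\theta_i)\}}{\Delta(B_i)}
=a_i(\theta_i)\,b_i(\mu),
$$

because each cell of $B_i$ occurs $2^{|R_i|}$ times in the product. This proves (9) and (10). Formula (11) is (6) with $u_1=(\det\Sigma)^{-1}$, $w_1=1$, $u_2=\prod_ia_i$ and $w_2=\prod_ib_i$. $\square$

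It remains to check that (7) agrees with the explicit expressions of CL. Using (1), write

$$
L_i=K_i-\sum_{\emptyset\ne D\subseteq B_i}G_i(D)y(D),\qquad
\log f(x_{B_i})=\sum_{\emptyset\ne D\subseteq B_i}\theta_i^*(D)y(D)-M_i^*.
$$

Let $1_F$ be the cell of $B_i$ that equals one exactly on $F$. Möbius inversion gives

$$
K_i=L_i(1_\emptyset;\theta_i),\qquad G_i(D)=\sum_{F\subseteq D}(-1)^{|D\setminus F|+1}L_i(1_F;\theta_i),
$$

which are equations (20) and (22) of CL.

The clique $C_i$ has $t_i=2^{|C_i|}$ cells, and $y(D)$ equals one on $s_i(D)=2^{|C_i\setminus D|}$ of them. These counts are the constants in their equations (21) and (23). Summing $\log q_i$ and $\log f(x_{B_i})$ over the cells of $C_i$ yields

$$
a_i=\exp\Big\{\sum_{D\in\mathcal D_i}s_i(D)\theta(D)-t_iK_i+\sum_{\emptyset\ne D\subseteq B_i}s_i(D)G_i(D)\Big\},
$$

$$
b_i=\Delta(B_i)^{-1}\exp\Big\{\sum_{\emptyset\ne D\subseteq B_i}s_i(D)\theta_i^*(D)-t_iM_i^*\Big\}.
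$$

Finally, Proposition 2 with $B=\emptyset$ and $C=B_i$ shows that $\Delta(B_i)$ is their $\det V_{\mathcal C_i^1}$. Thus $a_i$ and $b_i$ are the functions appearing in their Proposition 10.

For decomposable $\mathcal G$ and the smallest $A$, Proposition 3 therefore gives Propositions 12 and 13 of CL. For $k=1$ it gives their Propositions 9 and 10.

Under either prior, $\mu,\theta_1,\dots,\theta_k$ are independent. The factor $a_i^{1/2}$ is the conditional likelihood of a table with count $1/2$ in each cell of $C_i$, so it belongs to the standard conjugate family.

*Example (continued).* Put $\rho(t)=e^{t/2}/(1+e^t)$. Since $A=\{2,5\}$ is complete, Proposition 2 and (8) give

$$
\det\Sigma=\Delta(A)=\mu(25)\{\mu(2)-\mu(25)\}\{\mu(5)-\mu(25)\}\{1-\mu(2)-\mu(5)+\mu(25)\}.
$$

Hence

$$
\pi^R(\zeta)\propto\Delta(A)^{-1/2}\rho\{\theta(6)\}\prod_{(r,v)}\rho\{\theta(r)\}\,\rho\{\theta(r)+\theta(rv)\},
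$$

where $(r,v)$ runs over $(3,2)$, $(1,5)$ and $(4,5)$. The Jeffreys prior has the further factor $[\mu(2)\{1-\mu(2)\}]^{1/2}\mu(5)\{1-\mu(5)\}$. Both expressions agree with those of CL.

### 3.4 Propriety and a closed form

CL show that their priors are proper for a clique marginal model, and that the prior of $\psi$ is proper for the joint model. The next result contains both statements.

**Proposition 4.** *Under the assumptions of Proposition 3, the priors (10) and (11) are proper.*

*Proof.* We first show that every family (3) with $d\ge1$ has a proper Jeffreys prior. Put $W=(1,Y^{\mathrm T})^{\mathrm T}$. By the Cauchy–Binet formula,

$$
\det\operatorname{var}(Y)=\det E(WW^{\mathrm T})=\sum_Tc_T^2\prod_{x\in T}f(x).
$$

Here $T=\{x^0,\dots,x^d\}$ runs over the sets of $d+1$ cells, and $c_T$ is the determinant of the values of $W$ on $T$. If $c_T\neq0$, the quantities

$$
z_j=\log\{f(x^j)/f(x^0)\}=\eta^{\mathrm T}\{y(x^j)-y(x^0)\}\qquad(j=1,\dots,d)
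$$

are linear coordinates for $\eta$. For each $j$ we have $\prod_{x\in T}f(x)\le f(x^0)f(x^j)\le e^{-|z_j|}$. The square root of the term indexed by $T$ is thus at most $|c_T|\exp(-\max_j|z_j|/2)$, which is integrable over $\mathbb R^d$. The square root of a sum is at most the sum of the square roots, so the claim follows.

The total mass of a Jeffreys prior does not depend on the parameterisation. Applied to (2), the claim shows that (10) is proper, and then Tonelli's theorem shows that each $a_i^{1/2}$ is integrable. Applied to the family of $X_A$, it shows that $(\det\Sigma)^{-1/2}$ is integrable over $\Omega$. Hence (11) is proper. $\square$

Proposition 13 of CL leaves $\det\Sigma$ unevaluated. For decomposable graphs, Proposition 2 evaluates it too. We use the following standard facts (Lauritzen, 1996, Chs 2 and 4). The cliques of a decomposable graph admit a perfect ordering, that is, one in which $S_i=C_i\cap(C_1\cup\dots\cup C_{i-1})$ lies in an earlier clique for every $i\ge2$. With $S_1=\emptyset$, each distribution in $\mathcal M(\mathcal G)$ then satisfies $f(x)=\prod_if(x_{C_i\setminus S_i}\mid x_{S_i})$.

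**Proposition 5.** *In the setting of Proposition 3, suppose that $\mathcal G$ is decomposable and that its cliques are perfectly ordered. Then*

$$
\det\Sigma(\mu)=\prod_{i=1}^k\frac{\Delta(B_i)}{\Delta(S_i)}.
$$

*Proof.* Each vertex of $S_i$ lies in at least two cliques, so $S_i\subseteq B_i$. Assign each $D\in\mathcal D_0$ to the first clique containing it. The sets assigned to $C_i$ are those with $D\subseteq B_i$ and $D\not\subseteq S_i$. For these sets, replace $Y(D)$ by $Y(D)-E\{Y(D)\mid X_{S_i}\}$. By (1), this subtracts a constant and a linear combination of statistics assigned to earlier cliques, so the determinant of the variance matrix is unchanged.

By the factorisation of $f$, the residuals assigned to $C_i$ have conditional mean zero given $X_{C_1\cup\dots\cup C_{i-1}}$. They are therefore uncorrelated with all earlier residuals. The new variance matrix is block-diagonal, and its $i$th block has determinant $\Delta(B_i)/\Delta(S_i)$ by Proposition 2. $\square$

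## 4 Discussion

The proof of CL first treats each clique marginal model and then assembles the joint model. It identifies cuts through the results of Asmussen & Edwards (1983) and Frydenberg (1990). It obtains the factorisation of the likelihood and the block structure of the information from Barndorff-Nielsen & Koudou (1995) and Barndorff-Nielsen & Blaesild (1983). Proposition 1 replaces these steps. Its device, absorbing a sum over variables into the interactions of their complete boundary, is the familiar elementary half of the collapsibility criterion of Asmussen & Edwards.

To factorise the block determinants, CL use the results of Gutiérrez Peña & Rueda (2003) on simple quadratic variance functions. They take the constants from Consonni et al. (2004), and omit the calculation of $K_i$ and $G_i$ because of its length. Proposition 2 replaces this theory. The functions $K_i$ and $G_i$ become, up to sign, the coefficients of $L_i$, and the constants become numbers of cells.

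The closest later work is that of Consonni & Massam (2007), who treat polytomous decomposable models and also consider a parameterisation associated with a cut. We share with them, and with CL, the idea of reading the block structure from a conditional factorisation of the likelihood. In their §§ 2–3, the information is computed for conditional probabilities, one slice of each clique table at a time, using the known determinant for a multinomial. The prior is then moved to log-linear parameters by means of a Jacobian, relations between several systems of log odds ratios, and the invariance of reference priors under block-triangular maps. That method could be adapted to the factors $q_i$. Proposition 2 makes these stages unnecessary, since it gives the determinant of a whole block directly in the required coordinates.

The tools used here are classical. The evaluation of $\det\Gamma_C$ through the triangular inclusion matrix is an instance of the determinant identity of Wilf (1968) and Lindström (1969), and the passage to residuals is one step of Gram–Schmidt orthogonalisation. The use of the Cauchy–Binet formula to prove propriety follows Ibrahim & Laud (1991), who applied it to generalised linear models. Proposition 5 is a counterpart, in mean parameters, of the product formula of Kontkanen et al. (2000) for the Jeffreys prior of a Bayesian network. Our contribution is the short route to Proposition 3 and the resulting removal of decomposability. For a non-decomposable graph the factors $a_i$ and $b_i$ remain explicit, but we give no product formula for $\det\Sigma(\mu)$.
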